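# Self-Normalized Exponential Inequalities for Suprema of Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend the exponential inequality of Delyon and Wang from one square integrable martingale to any countable family of such martingales. The weights of the two quadratic variations and the Gaussian bound are unchanged, and each martingale is normalized by its own variations. The only cost is a shift of the threshold by a constant times the largest expected supremum allowed by the conditional laws of the increments. For independent increments and Delyon's weights, twice the expected supremum suffices. We apply the result to linear regression with a nonrandom design.

**Keywords** exponential inequalities; self-normalized processes; martingales; empirical processes; transportation method

**MR(2010) Subject Classification** 60E15; 60G42; 60F10

## 1. Introduction

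Consider real square integrable random variables $\xi_1,\dots,\xi_n$, adapted to a filtration $(\mathcal F_i)_{0\le i\le n}$ on $(\Omega,\mathcal F,\mathbb P)$, with $\mathbb E[\xi_i|\mathcal F_{i-1}]=0$. Given weights $p,p'>0$, write
$$S_k=\sum_{i=1}^k\xi_i,\quad [S]_k=\sum_{i=1}^k\xi_i^2,\quad \langle S\rangle_k=\sum_{i=1}^k\mathbb E[\xi_i^2|\mathcal F_{i-1}],\quad V_k=p[S]_k+p'\langle S\rangle_k .$$
For suitable weights and all $t,x,v>0$,
$$\mathbb E\exp\Big\{tS_n-\frac{t^2}2V_n\Big\}\le1,\qquad \mathbb P(S_k\ge x\text{ and }V_k\le v^2\text{ for some }k\le n)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\}.\tag{1.1}$$
Such inequalities go back to Bercu and Touati [1] for $p=p'=1$. Delyon [2] reached $(p,p')=(\frac13,\frac23)$, for which $\mathbb EV_n$ is exactly the variance of $S_n$. Wang [3, Theorem 2.1] proved (1.1) whenever $p'\ge q(p)$, where
$$q(p)=\sup_{x\ne0}f(x),\qquad f(x)=\frac{2(e^{x-px^2/2}-1-x)}{x^2}.$$
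Here $q(\frac13)=\frac23$. Bercu and Touati [4] found an explicit curve of weights within this range.

We ask what remains of (1.1) when the martingale is chosen from a family $S(\theta)$, $\theta\in\Theta$, after the data are seen. Put $Z=\sup_\theta S_n(\theta)$. For a centered Gaussian process, Vitale [5] proved that
$$\mathbb E\exp\Big\{\sup_\theta\Big(tS_n(\theta)-\frac{t^2}2\operatorname{Var}S_n(\theta)\Big)\Big\}\le e^{t\mathbb EZ}.$$
Augeri [6] obtained a counterpart for Rademacher sums, with a numerical constant in front of $\mathbb EZ$. For i.i.d. increments bounded by $b$, Bousquet's form [8] of Talagrand's inequality [7] gives
$$\mathbb P(Z\ge\mathbb EZ+x)\le\exp\Big\{-\frac{x^2}{2(\sigma^2+2b\,\mathbb EZ+bx/3)}\Big\},\qquad\sigma^2=\sup_\theta\operatorname{Var}S_n(\theta).$$
Unbounded independent increments have been treated under envelope conditions [9], or with variance terms built from an independent copy of the sample [10, 11].

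For martingales in smooth Banach spaces and Hilbert spaces, see Pinelis [12] and Janz [13]. The closest martingale results to ours are those of Rakhlin and Sridharan [14]. In 2-smooth spaces they obtained a self-normalized bound $\sqrt2e^{-u^2/16}$ in terms of the squared norms of the increments. Under growth conditions on the sequential entropy, they also obtained bounds involving the variation of each single function.

We show that (1.1) holds simultaneously over any countable family, for all of Wang's weights, once the threshold is shifted by a constant times a worst-case expected supremum. For example, if each vector $(\xi_i(\theta))_{\theta\in\Theta}$ is independent of the past, then
$$\mathbb P\Big(S_k(\theta)\ge2\,\mathbb EZ+x\text{ and }\tfrac13[S(\theta)]_k+\tfrac23\langle S(\theta)\rangle_k\le v^2\text{ for some }k,\theta\Big)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\}.\tag{1.2}$$
This needs no boundedness, symmetry or entropy condition, and no moment beyond the second. To our knowledge it is new even for i.i.d. increments. It does not contain Bousquet's inequality, where the coefficient of $\mathbb EZ$ is 1; we show that (1.2) is false with that coefficient.

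The proof uses Marton's transportation method [15], which Samson [11] applied to suprema. Its new ingredient is a coupling that preserves the scalar weights exactly (Lemma 4.2).

Section 2 contains the inequalities and examines their optimality. Section 3 treats linear regressions, and the proofs occupy Section 4.

## 2. Main results

Call a triple $(p,p',c)$ of positive numbers *admissible* if
$$\exp\Big\{y-\frac p2y^2-c(y-x)\Big\}\le1+w+\frac{p'}2w^2+c(x-w)\quad\text{for all real }w\le x\le y,\tag{2.1}$$
and
$$c\ge1+\frac12\sqrt{1+p'/p}.\tag{2.2}$$
The case $w=x=y$ of (2.1) is Wang's condition $p'\ge q(p)$. Conversely, every pair satisfying his condition belongs to an admissible triple: by Lemma 4.1, the triples
$$\Big(p,\ p',\ 1+\max\Big\{\frac p{p'},\frac{p'}p\Big\}\Big)\ \text{ with }p'\ge q(p),\qquad\text{and}\qquad\Big(\frac13,\frac23,2\Big)\tag{2.3}$$
are admissible.

Let $\Theta$ be a nonempty countable set. A *family* is a sequence of random vectors $\xi_i=(\xi_i(\theta))_{\theta\in\Theta}$, $1\le i\le n$, whose coordinates are square integrable martingale differences for one common filtration. We define $S_k(\theta)$ and $V_k(\theta)$ coordinatewise. Let $\mu_i$ be the regular conditional law of $\xi_i$ given $\mathcal F_{i-1}$.

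Let $\mathcal M$ be any set of $n$-tuples of probability measures on $\mathbb R^\Theta$. A family is *of class $\mathcal M$* if $(\mu_1,\dots,\mu_n)\in\mathcal M$ a.s. Put
$$\mathcal R=\mathcal R(\mathcal M)=\sup\ \mathbb E\Big[\sup_{\theta\in\Theta}S_n(\theta)\Big],$$
where the outer supremum runs over all families of class $\mathcal M$, on all filtered probability spaces.

**Theorem 2.1** *Let $(p,p',c)$ be admissible and $\mathcal R<\infty$. For every family of class $\mathcal M$ and all $t>0$,*
$$\mathbb E\exp\Big\{\sup_{\theta\in\Theta}\Big(tS_n(\theta)-\frac{t^2}2V_n(\theta)\Big)\Big\}\le e^{ct\mathcal R}.\tag{2.4}$$
*Moreover, for all $x,v>0$,*
$$\mathbb P\big(S_k(\theta)\ge c\mathcal R+x\text{ and }V_k(\theta)\le v^2\text{ for some }k\le n,\ \theta\in\Theta\big)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\}.\tag{2.5}$$

If $\Theta$ has one element, then $\mathcal R=0$ and we recover Wang's theorem for all his weights. In (2.5), the bound on the variation is required only of the martingale that crosses the threshold.

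The shift may also be random and depend on $\theta$. The next theorem turns a first moment inequality into an exponential one.

**Theorem 2.2** *Let $(p,p',c)$ be admissible. For each $\theta$, let $\Gamma(\theta)=\Gamma_\theta(\mu_1,\dots,\mu_n)$, where $\Gamma_\theta$ is a fixed measurable function with values in $[0,\infty)$. Assume that*
$$\mathbb E\max_{\theta\in\Theta_0}\big(S_n(\theta)-\Gamma(\theta)\big)\le0\tag{2.6}$$
*for every family of class $\mathcal M$ and every nonempty finite $\Theta_0\subseteq\Theta$. Then, for every such family, every stopping time $\tau\le n$ and all $t>0$,*
$$\mathbb E\exp\Big\{\sup_{\theta\in\Theta}\Big(tS_\tau(\theta)-ct\,\Gamma(\theta)-\frac{t^2}2V_\tau(\theta)\Big)\Big\}\le1.\tag{2.7}$$

As the shift does not depend on $t$, the method of mixtures [17] lets us divide each martingale by the square root of its own variation.

**Theorem 2.3** *Under the assumptions of Theorem 2.1, for all $x,v>0$ and $M\ge1$,*
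$$\mathbb P\Big(\frac{S_k(\theta)-c\mathcal R}{\sqrt{V_k(\theta)\vee v^2}}\ge x\text{ and }V_k(\theta)\le M^2v^2\text{ for some }k,\theta\Big)\le\Big(1+\sqrt{\frac2\pi}\,x\ln M\Big)e^{-x^2/2}.$$

Bounds of this kind for one martingale appear in Liptser and Spokoiny [16] and in [3, Lemma 4.4].

We next bound $\mathcal R$ in three settings. The sequential Rademacher complexity [18] of a class $\mathcal G$ of real functions on a set $\mathcal X$ is
$$\mathfrak R_n(\mathcal G)=\sup\ \mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^n\epsilon_i\,g\big(\mathbf x_i(\epsilon_1,\dots,\epsilon_{i-1})\big).$$
Here the $\epsilon_i$ are independent uniform signs, and the outer supremum is over all maps $\mathbf x_i:\{-1,1\}^{i-1}\to\mathcal X$. A Banach space has martingale type $r\in[1,2]$ with constant $C_r$ if $\mathbb E\|\sum d_i\|^r\le C_r^r\sum\mathbb E\|d_i\|^r$ for all finite martingale difference sequences in it.

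**Corollary 2.4** *Let $(p,p',c)$ be admissible.*

(a) *If each $\xi_i$ is independent of $\mathcal F_{i-1}$, then Theorems 2.1 and 2.3 hold with $\mathcal R=\mathbb E\sup_\theta S_n(\theta)$, provided this is finite. In particular, (1.2) holds.*

(b) *Let $(X_i)$ be adapted. Let $\mathcal G$ be a countable class of measurable functions with $\mathfrak R_n(\mathcal G)<\infty$ and with each $g(X_i)$ square integrable. For $\xi_i(g)=g(X_i)-\mathbb E[g(X_i)|\mathcal F_{i-1}]$, Theorems 2.1 and 2.3 hold with $2\mathfrak R_n(\mathcal G)$ in place of $\mathcal R$.*

(c) *Let $(\xi_i)$ be martingale differences with $\mathbb E\|\xi_i\|^2<\infty$ in a separable Banach space of martingale type $r$ with constant $C_r$. Let $V_k(\theta)$ be the weighted variation of $\theta(S_k)$ for a functional $\theta$. Then, for all $b,x,v>0$,*
$$\mathbb P\Big(\|S_k\|\ge cC_rb+x,\ \sum_{i\le k}\mathbb E[\|\xi_i\|^r|\mathcal F_{i-1}]\le b^r,\ \sup_{\|\theta\|_*\le1}V_k(\theta)\le v^2\text{ for some }k\Big)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\}.$$

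In (c), the geometry of the space and the norms of the increments affect only the shift. The exponent depends only on one-dimensional projections.

The last theorem of this section shows how far these results are optimal.

**Theorem 2.5** *Let $p,p',c>0$.*

(i) *Fix any $\mathcal M$. If the left side of (2.4) is at most $e^{tr}$ for all $t>0$ and all families of class $\mathcal M$, then $r\ge\mathcal R(\mathcal M)$.*

(ii) *Suppose that (2.4), or (2.5), holds for all $n$, all $\Theta$ and all families as in Corollary 2.4(a). Then*
$$p'\ge q(p)\qquad\text{and}\qquad c\ge\sup_{h>0}\frac{e^{h-ph^2/2}-1}h .$$
*The last supremum exceeds 1 when $p<1$.*

(iii) *If the implication in Theorem 2.2 is always valid for $(p,p',c)$, then (2.1) holds. If $p'=q(p)$ and either $p\le\frac15$ or $p\ge\frac23$, then (2.1) implies (2.2). For $(p,p')=(\frac13,\frac23)$, condition (2.1) implies $c>\frac32$.*

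Thus the range of weights is exact, and the shift in (2.4) is optimal up to the factor $c$ for every $\mathcal M$. When $p'=q(p)$ and $p\notin(\frac15,\frac23)$, the least admissible $c$ is the best constant in Theorem 2.2. For Delyon's weights that best constant lies in $(\frac32,2]$. We do not determine it, nor the best constant in Theorem 2.1.

**Remark 2.6** Without independence, $\mathcal R$ cannot be replaced by the expected supremum of the given family. Take $A\in\mathcal F_1$ with $\mathbb P(A)=1/(2c)$, and uniform signs $\epsilon_i$ independent of the past. For $\theta\in\{-1,1\}^n$, put $\xi_1(\theta)=0$ and $\xi_i(\theta)=\mathbf 1_A\theta_i\epsilon_i$ for $i\ge2$. Then $Z=(n-1)\mathbf 1_A$ and $V_n(\theta)\le(p+p')n$. Yet $\mathbb P(Z\ge c\,\mathbb EZ+(n-1)/2)=1/(2c)$ for all $n\ge2$.

## 3. Application to linear regressions

Suppose that we observe
$$X_k=\phi_k^\top\beta+\varepsilon_k,\qquad k=1,\dots,n,$$
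where $\beta\in\mathbb R^d$ is unknown. The regressors $\phi_k\in\mathbb R^d$ are nonrandom, and $G=\sum_k\phi_k\phi_k^\top$ is invertible. The errors are square integrable martingale differences with conditional variances $\sigma_k^2$. The least-squares estimator $\widehat\beta=G^{-1}\sum_k\phi_kX_k$ satisfies
$$\widehat\beta-\beta=\sum_{k=1}^nG^{-1}\phi_k\varepsilon_k.\tag{3.1}$$
Its covariance matrix is the expectation of
$$\Sigma=G^{-1}\Big(\sum_{k=1}^n\Big(\frac13\varepsilon_k^2+\frac23\sigma_k^2\Big)\phi_k\phi_k^\top\Big)G^{-1}.$$

**Theorem 3.1** *Let $x,v>0$. If each $\varepsilon_k$ is independent of $\mathcal F_{k-1}$, then for every norm on $\mathbb R^d$,*
$$\mathbb P\Big(\|\widehat\beta-\beta\|\ge2\,\mathbb E\|\widehat\beta-\beta\|+x,\ \sup_{\|u\|_*\le1}u^\top\Sigma u\le v^2\Big)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\}.$$
*Without independence, if $\sigma_k\le\sigma$ a.s. for all $k$ and a constant $\sigma>0$, then*
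$$\mathbb P\Big(\|G^{1/2}(\widehat\beta-\beta)\|_2\ge2\sigma\sqrt d+x,\ \Sigma\preceq v^2G^{-1}\Big)\le\exp\Big\{-\frac{x^2}{2v^2}\Big\}.$$

In both cases the right side is the bound that Delyon's inequality gives for a single direction fixed in advance.

## 4. Proofs of theorems

We begin with two lemmas. The first puts (2.1) in dual form. For $\rho\ge0$, let
$$\eta(\rho)=\rho\ln\rho-\rho+1,\qquad\alpha=\alpha(\rho)=\min\Big\{\frac{p+p'}{p\rho+p'},\ c,\ \frac c\rho\Big\},$$
with $0\ln0=0$ and $c/0=\infty$.

**Lemma 4.1** *Condition (2.1) holds if and only if*
$$\frac{\rho(1-\alpha)^2}{2p}+\frac{(\rho\alpha-1)^2}{2p'}\le\eta(\rho)\qquad\text{for all }\rho\ge0.\tag{4.1}$$
*The triples in (2.3) are admissible.*

**Proof** We have $e^\ell-1=\max_{\rho\ge0}(\rho\ell-\eta(\rho))$. Hence (2.1) says that, for all $\rho\ge0$ and $w\le x\le y$,
$$\Phi(w,x,y):=\rho\Big(y-\frac p2y^2\Big)-w-\frac{p'}2w^2-c\rho(y-x)-c(x-w)\le\eta(\rho).$$
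Since $\alpha\le c$ and $\rho\alpha\le c$,
$$\Phi(w,x,y)\le\rho\Big((1-\alpha)y-\frac p2y^2\Big)+(\rho\alpha-1)w-\frac{p'}2w^2\le\frac{\rho(1-\alpha)^2}{2p}+\frac{(\rho\alpha-1)^2}{2p'}.$$
Take $y=(1-\alpha)/p$ and $w=(\rho\alpha-1)/p'$. Then $w\le y$, with equality when $\alpha=(p+p')/(p\rho+p')$. Take $x=w$ if $\alpha=c$, and $x=y$ otherwise. Both inequalities become equalities, which proves the equivalence.

If $p'\ge q(p)$, the same duality applied to $w=x=y$ gives
$$\frac{(\rho-1)^2}{2(p\rho+p')}=\max_x\Phi(x,x,x)\le\eta(\rho).$$
This is (4.1) at every $\rho$ for which $\alpha=(p+p')/(p\rho+p')$. For the first triple in (2.3), that covers all $\rho$.

For $(\frac13,\frac23,2)$ it covers $\rho\le4$. For $\rho\ge4$ we have $\alpha=2/\rho$, and the left side of (4.1) has derivative $\frac32(1-4/\rho^2)$. This is at most $1.26<\ln4$ on $[4,5]$, and at most $1.5<\ln5$ beyond. Since $\eta'(\rho)=\ln\rho$, (4.1) follows. Both triples satisfy (2.2). □

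Below, $\mu(h)=\int h\,d\mu$. For $\nu=\rho\mu$, the relative entropy is $H(\nu|\mu)=\mu(\rho\ln\rho)$.

**Lemma 4.2** *Let $(p,p',c)$ be admissible, and let $\mu$ and $\nu=\rho\mu$ be probability measures, with $\rho$ finite everywhere. There are a Markov kernel $K$ and a function $D\ge0$ such that $\nu K=\mu$, $\nu(D)\le H(\nu|\mu)$, and*
$$h(x)-\frac p2h(x)^2-\frac{p'}2\mu(h^2)\le c\,Kh(x)+D(x)\tag{4.2}$$
*for every point $x$ and every real measurable $h$ with $\mu(h^2)<\infty$ and $\mu(h)=0$.*

**Proof** Write $\alpha$ for the function $\alpha(\rho(\cdot))$, and put
$$s=\frac p{p'},\quad a=\nu(\alpha)=\mu(\rho\alpha),\quad b=1-a,\quad A=\operatorname{Var}_\nu(\alpha),\quad B=s\operatorname{Var}_\mu(\rho\alpha),\quad z=A+B.$$
The map $\rho\mapsto(p+p')\rho/(p\rho+p')$ is concave and equals 1 at $\rho=1$. Jensen's inequality therefore gives $0<a\le1$. Integrating (4.1) against $\mu$, we obtain
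$$z+(1+s)b^2\le2p\,H(\nu|\mu).\tag{4.3}$$

Set
$$\lambda=\min\Big\{1,\frac a{a^2+z}\Big\},\qquad\gamma(x)=\frac{c-\lambda\alpha(x)}{c-\lambda a},$$
and define
$$c\,K(x,dy)=\lambda\alpha(x)\,\delta_x(dy)+\gamma(x)\big(c-\lambda\rho(y)\alpha(y)\big)\mu(dy).$$
The right side is a nonnegative measure of total mass $c$. Since $\nu(\gamma)=1$, its $\nu$-average is $\lambda\rho\alpha\mu+(c-\lambda\rho\alpha)\mu=c\mu$. So $K$ is a Markov kernel and $\nu K=\mu$.

If $\mu(h)=0$, then
$$h(x)-cKh(x)=(1-\lambda\alpha(x))h(x)+\lambda\gamma(x)\,\mu\big((\rho\alpha-a)h\big).$$
Apply $uh\le\frac p2h^2+\frac{u^2}{2p}$ to the first term, and the same inequality with $p'$ under the integral in the second. This gives (4.2) with
$$2pD=(1-\lambda\alpha)^2+\lambda^2\gamma^2B.$$

It remains to bound $\nu(D)$. We have $\nu(\gamma^2)=1+\lambda^2A/(c-\lambda a)^2$ and $AB\le z^2/4$. By (2.2), $4(c-\lambda a)^2\ge1+1/s$. Hence
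$$2p\,\nu(D)\le(1-\lambda a)^2+\lambda^2z+\frac s{1+s}\lambda^4z^2.\tag{4.4}$$
In view of (4.3), it suffices to show that the right side is at most $z+(1+s)b^2$.

If $z\le ab$, then $\lambda=1$ and $z\le b$, so the claim is immediate.

If $z>ab$, put $N=a^2+z$, so that $\lambda=a/N<1$. Then
$$(1-\lambda a)^2+\lambda^2z=1-\frac{a^2}N=z+b^2-\frac{(N-a)^2}N.\tag{4.5}$$
Since $z=(N-a)+ab$, the Cauchy–Schwarz inequality gives
$$z^2\le\Big(\frac{(N-a)^2}N+sb^2\Big)\Big(N+\frac{a^2}s\Big).$$
Also $\lambda^4(N+a^2/s)\le1+1/s$, because $\lambda N=a\le1$. The last term of (4.4) is therefore at most $(N-a)^2/N+sb^2$. Adding (4.5) proves the claim. □

**Proof of Theorems 2.1 and 2.2** We first prove (2.7). By monotone convergence, we may restrict the supremum to a finite set $\Theta_0$. Denote the resulting maximum by $W$. For large $m$, put
$$C_m=\mathbb E[e^W\mathbf 1_{\{|W|\le m\}}]>0,\qquad L=C_m^{-1}e^W\mathbf 1_{\{|W|\le m\}},\qquad d\mathbb Q=L\,d\mathbb P.$$
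Then $L$ is bounded and $\ln C_m=\mathbb E_{\mathbb Q}W-\mathbb E[L\ln L]$. Since $C_m\uparrow\mathbb Ee^W$, it suffices to prove
$$\mathbb E_{\mathbb Q}W\le\mathbb E[L\ln L].\tag{4.6}$$
After a change on a null set, we may assume that every coordinate is centered and square integrable under every $\mu_i(\omega)$.

*Step 1: conditional laws under $\mathbb Q$.* Let $L_i=\mathbb E[L|\mathcal F_i]$ and $L_i'=\mathbb E[L|\mathcal F_{i-1}\vee\sigma(\xi_i)]$. By the Doob–Dynkin lemma,
$$L_i'=L_{i-1}\,\rho_i(\omega,\xi_i)\quad\text{a.s.},$$
where $\rho_i$ is finite, nonnegative and $\mathcal F_{i-1}\otimes\mathcal B(\mathbb R^\Theta)$-measurable, with $\mu_i(\rho_i)=1$. We take $\rho_i=1$ where $L_{i-1}=0$ and on the exceptional null set.

Under $\mathbb Q$, the conditional law of $\xi_i$ given $\mathcal F_{i-1}$ is $\nu_i=\rho_i\mu_i$. By Jensen's inequality,
$$\mathbb E_{\mathbb Q}H(\nu_i|\mu_i)=\mathbb E[L_i'\ln L_i']-\mathbb E[L_{i-1}\ln L_{i-1}]\le\mathbb E[L_i\ln L_i]-\mathbb E[L_{i-1}\ln L_{i-1}].$$
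Summing over $i$ gives
$$\sum_{i=1}^n\mathbb E_{\mathbb Q}H(\nu_i|\mu_i)\le\mathbb E[L\ln L].\tag{4.7}$$

*Step 2: a second family of class $\mathcal M$.* For each $\omega$, apply Lemma 4.2 to $(\mu_i,\nu_i)$. The explicit formulas show that the resulting $K_i$ and $D_i$ are $\mathcal F_{i-1}\otimes\mathcal B(\mathbb R^\Theta)$-measurable in $(\omega,x)$. On the event $\{\tau<i\}\in\mathcal F_{i-1}$, replace $K_i(x,\cdot)$ by $\mu_i$. The identity $\nu_iK_i=\mu_i$ still holds.

Enlarge $(\Omega,\mathcal F,\mathbb Q)$ by random vectors $Y_1,\dots,Y_n$ that are conditionally independent given $\mathcal F$, with laws $K_i(\xi_i,\cdot)$. We keep the notation $\mathbb Q$ and put $\mathcal H_i=\mathcal F_i\vee\sigma(Y_1,\dots,Y_i)$.

The conditional law of $(Y_1,\dots,Y_{i-1})$ given $\mathcal F$ is $\mathcal F_{i-1}$-measurable. Hence, given $\mathcal H_{i-1}$, the vector $\xi_i$ still has law $\nu_i$, and $Y_i$ has law $\nu_iK_i=\mu_i$. Moreover,
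$$\mathbb E_{\mathbb Q}Y_i(\theta)^2\le\|L\|_\infty\,\mathbb E\xi_i(\theta)^2<\infty.$$
As $\mathbb Q\ll\mathbb P$ on $\mathcal F$, the sequence $(Y_i,\mathcal H_i)$ is a family of class $\mathcal M$ under $\mathbb Q$, with the same variables $\Gamma(\theta)$. Writing $T=\sum_{i=1}^nY_i$, assumption (2.6) gives
$$\mathbb E_{\mathbb Q}\max_{\theta\in\Theta_0}\big(T(\theta)-\Gamma(\theta)\big)\le0.\tag{4.8}$$

*Step 3: comparison.* On $\{i\le\tau\}$, apply (4.2) to $h(y)=ty(\theta)$ at the point $\xi_i$. This gives
$$t\xi_i(\theta)-\frac{t^2}2\big(V_i(\theta)-V_{i-1}(\theta)\big)\le ct\,\mathbb E_{\mathbb Q}[Y_i(\theta)|\mathcal F]+D_i(\xi_i).$$
On $\{i>\tau\}$ we have $\mathbb E_{\mathbb Q}[Y_i(\theta)|\mathcal F]=0$. The terms $D_i(\xi_i)$ are nonnegative and do not depend on $\theta$. Summing over $i$ and maximizing over $\theta$, we get
$$W\le ct\,\mathbb E_{\mathbb Q}\Big[\max_{\theta\in\Theta_0}\big(T(\theta)-\Gamma(\theta)\big)\,\Big|\,\mathcal F\Big]+\sum_{i=1}^nD_i(\xi_i).$$
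The maximum has an integrable positive part, so we may take expectations. Since $\mathbb E_{\mathbb Q}D_i(\xi_i)\le\mathbb E_{\mathbb Q}H(\nu_i|\mu_i)$, inequalities (4.7) and (4.8) yield (4.6). This proves Theorem 2.2.

For Theorem 2.1, take $\Gamma(\theta)=\mathcal R$. The choice $\tau=n$ gives (2.4). For (2.5), let $\tau$ be the first $k$ at which some $\theta$ satisfies both conditions, and let $\tau=n$ if there is no such $k$. On the event in (2.5), the supremum in (2.7) is at least $tx-t^2v^2/2$. Markov's inequality with $t=x/v^2$ completes the proof. □

**Proof of Theorem 2.3** Let $\tau$ be the first time at which the event in the theorem occurs, or $n$ if it never does. Let $W(t)$ be the supremum in (2.7) with $\Gamma(\theta)=\mathcal R$. On the event, there is a random $s\in[v,Mv]$ such that, for all $t>0$,
$$W(t)\ge txs-\frac{t^2s^2}2=\frac{x^2}2-\frac{(x-ts)^2}2.$$
Put $t_0=x/(Mv)$ and
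$$\Lambda(dt)=\delta_{t_0}(dt)+\sqrt{\frac2\pi}\,\frac xt\,\mathbf 1_{[t_0,\,x/v]}(t)\,dt.$$
Keep only $t\le x/s$, where $x/t\ge s$. With $y=x-t_0s\ge0$, we obtain on the event
$$\int e^{W(t)}\Lambda(dt)\ge e^{x^2/2}\Big(e^{-y^2/2}+\sqrt{\frac2\pi}\int_0^ye^{-u^2/2}du\Big).$$
As a function of $y$, the bracket first increases and then decreases, and it has the value 1 at $0$ and at $\infty$. It is therefore at least 1.

By (2.7) and Tonelli's theorem, the expectation of the left side is at most the mass of $\Lambda$, which is $1+\sqrt{2/\pi}\,x\ln M$. Markov's inequality gives the result. □

**Proof of Corollary 2.4** (a) Let $\mathcal M$ consist of the single tuple of the laws of $\xi_1,\dots,\xi_n$. Every family of this class has independent increments with these laws. Hence $\mathcal R=\mathbb E\sup_\theta S_n(\theta)$.

(b) We use the sequential symmetrization of [18]. Let $\mathcal Z=\{(g(x))_{g\in\mathcal G}:x\in\mathcal X\}$. Let $\mathcal M$ consist of the tuples of centered laws, each carried by a translate of the closure of $\mathcal Z$. The given family is of this class. For a finite $\mathcal G_0\subseteq\mathcal G$, define
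$$F_n(s)=\max_{g\in\mathcal G_0}s(g),\qquad F_{i-1}(s)=\sup_{z,z'\in\mathcal Z}\frac{F_i(s+z-z')+F_i(s-z+z')}2.$$
Unfolding the recursion and separating the terms in $z$ and $z'$ gives $F_0(0)\le2\mathfrak R_n(\mathcal G)$. Since $F_n\le\dots\le F_0$, all the $F_i$ are finite convex Lipschitz functions of the coordinates in $\mathcal G_0$. For any law $\mu$ as above, Jensen's inequality and symmetry give
$$\int F_i(s+y)\,\mu(dy)\le\iint F_i(s+y-y')\,\mu(dy)\mu(dy')\le F_{i-1}(s).$$
Thus $\mathbb EF_n(S_n)\le F_0(0)$ for every family of class $\mathcal M$. Letting $\mathcal G_0\uparrow\mathcal G$, we get $\mathcal R\le2\mathfrak R_n(\mathcal G)$.

(c) Choose a countable subset $\Theta$ of the dual unit ball such that $\|y\|=\sup_{\theta\in\Theta}\theta(y)$. The continuous injection $y\mapsto(\theta(y))_\theta$ identifies the space with a Borel subset of $\mathbb R^\Theta$. Let $\mathcal M$ consist of the tuples of centered laws on this subset with $\sum_i\int\|y\|^r\mu_i(dy)\le b^r$. The type inequality gives $\mathcal R\le C_rb$.

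Multiply $\xi_i$ by the indicator of $\{\sum_{j\le i}\mathbb E[\|\xi_j\|^r|\mathcal F_{j-1}]\le b^r\}\in\mathcal F_{i-1}$. The resulting family is of class $\mathcal M$. It agrees with the original one up to any time $k$ at which the event in (c) occurs. Apply (2.5) with $0<x'<x$, and let $x'\uparrow x$. □

**Proof of Theorem 2.5** (i) For finite $\Theta_0$, Jensen's inequality gives
$$\mathbb E\max_{\theta\in\Theta_0}S_n(\theta)-\frac t2\,\mathbb E\max_{\theta\in\Theta_0}V_n(\theta)\le r.$$
Let $t\downarrow0$, and then $\Theta_0\uparrow\Theta$.

(ii) We first record a consequence of Cramér's change of measure. Let $(W_i,U_i)$ be i.i.d. with finitely many values and $U_i>0$. Suppose that
$$\mathbb P\Big(\sum_{i\le n}W_i\ge x,\ \sum_{i\le n}U_i\le v^2\Big)\le e^{-x^2/(2v^2)}\quad\text{for all }n\ge1,\ x,v>0.\tag{4.9}$$
We claim that $M:=\mathbb Ee^{W_1-U_1/2}\le1$.

Suppose that $M>1$. Let $w$ and $u$ be the means of $W_1$ and $U_1$ under the density $e^{W_1-U_1/2}/M$. The relative entropy of this tilted law is $w-u/2-\ln M\ge0$, so $w>0$. Fix $0<\delta<w$. By the law of large numbers under the tilted law, both sample means lie within $\delta$ of $w$ and $u$ with $\mathbb P$-probability at least
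$$(1-o(1))M^ne^{-n(w-u/2+2\delta)}.$$
Compare this with (4.9) for $x=n(w-\delta)$ and $v^2=n(u+\delta)$. Letting $n\to\infty$ and then $\delta\downarrow0$ gives $\ln M\le w-u/2-w^2/(2u)\le0$, a contradiction.

Now let $\epsilon\in(0,1)$, $h\ne0$, and let $A_i$ be independent events of probability $\epsilon$. For the single martingale with increments $W_i=h(\mathbf 1_{A_i}-\epsilon)$, either hypothesis gives (4.9) with $U_i=pW_i^2+p'\mathbb EW_i^2$. As $\epsilon\downarrow0$,
$$M=1+\epsilon\Big(e^{h-ph^2/2}-1-h-\frac{p'}2h^2\Big)+O(\epsilon^2).$$
Hence $p'\ge q(p)$.

Next let $h>0$. Let the $X_i$ be independent, equal to $0$ with probability $1-\epsilon$ and to each of $1,\dots,m$ with probability $\epsilon/m$. For $\theta\in\{1,\dots,m\}^n$, put
$$\xi_i(\theta)=h\big(\mathbf 1_{\{X_i=\theta_i\}}-\epsilon/m\big).$$
The supremum of $S_n(\theta)$ is attained at $\theta_i^*=X_i\vee1$ and has mean $nh\epsilon(1-1/m)$. Either hypothesis gives (4.9) for
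$$W_i=\xi_i(\theta^*)-ch\epsilon(1-1/m),\qquad U_i=V_i(\theta^*)-V_{i-1}(\theta^*).$$
Letting $m\to\infty$ in $M\le1$, we get $1+\epsilon(e^{h-ph^2/2}-1)\le e^{ch\epsilon}$. The bound on $c$ follows as $\epsilon\downarrow0$. The last assertion follows from $e^{h-ph^2/2}-1=h+\frac{1-p}2h^2+O(h^3)$.

(iii) Take $n=1$, real numbers $w\le x\le y$, and an event $A$ of probability $\epsilon$. Let $\Theta=\{w,x,y\}$ and $\xi_1(\theta)=\theta(\mathbf 1_A-\epsilon)$, and let $\mathcal M$ consist of the law of $\xi_1$. Put
$$\Gamma(w)=(x-w)\epsilon,\qquad\Gamma(x)=0,\qquad\Gamma(y)=(y-x)(1-\epsilon).$$
Then $\xi_1(\theta)-\Gamma(\theta)\le\xi_1(x)$ for all $\theta$, so (2.6) holds. In (2.7) with $t=\tau=1$, choose $\theta=y$ on $A$ and $\theta=w$ off $A$. We obtain
$$\epsilon\,e^{y-py^2/2-c(y-x)}+1-\epsilon\Big(1+w+\frac{p'}2w^2+c(x-w)\Big)+O(\epsilon^2)\le1.$$
Letting $\epsilon\downarrow0$ proves (2.1). For Delyon's weights, $w=\frac34$ and $x=y=\frac32$ give $c\ge\frac43(e^{9/8}-\frac{31}{16})>1.52$.

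Finally, assume (2.1) with $p'=q=q(p)$ and $p\ne\frac13$. The function $f$ extends smoothly to $0$, vanishes at $\pm\infty$, and satisfies $f(-2)>0$ and $f'(0)=(1-3p)/3\ne0$. It therefore attains its maximum at some $x_p\ne0$. Equality holds in (2.1) at $w=x=y=x_p$. Increasing $y$, or decreasing $w$, shows that
$$c\ge1-px_p\qquad\text{and}\qquad c\ge1+qx_p.\tag{4.10}$$

As in [4, Appendix A], consider $\varphi(x)=\ln(1+x+qx^2/2)-x+px^2/2$. It is nonnegative and vanishes at $0$ and at $x_p$. Its derivative is
$$\varphi'(x)=\frac{xP(x)}{1+x+qx^2/2},\qquad P(x)=\frac{pq}2x^2+\Big(p-\frac q2\Big)x+p+q-1.$$
Thus $x_p$ is a root of $P$, and by Rolle's theorem the other root lies between $0$ and $x_p$. So does the midpoint $\frac1{2p}-\frac1q$ of the two roots. Note also that $q(p)$ is nonincreasing in $p$.

If $p\le\frac15$, evaluating $f$ at $3$ gives $q\ge\frac29(e^{2.1}-4)>0.9$, so $r:=q/p\ge\frac92$. The midpoint is positive, and (4.10) gives
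$$c-1\ge\frac r2-1\ge\frac12\sqrt{1+r}.$$

If $p\ge\frac23$, we use the inequality $\exp\{x-\frac9{32}x^2\}\le1+x+\frac9{32}x^2$, valid for all real $x$ by [4, (A.4)] with $a=\frac9{16}$. It gives $q\le\frac9{16}$, so $p/q\ge\frac{32}{27}$. The midpoint is negative, and (4.10) gives
$$c-1\ge\frac pq-\frac12\ge\frac{37}{54}>\frac12\sqrt{1+\frac{27}{32}}\ge\frac12\sqrt{1+\frac qp}.$$
In both cases (2.2) holds. □

**Proof of Theorem 3.1** We use the triple $(\frac13,\frac23,2)$. Let $\Theta$ be a countable dense subset of the dual unit ball, and put $\xi_k(u)=u^\top G^{-1}\phi_k\varepsilon_k$. By (3.1),
$$\sup_{u\in\Theta}S_n(u)=\|\widehat\beta-\beta\|,\qquad V_n(u)=u^\top\Sigma u.$$
Apply Corollary 2.4(a) with $0<x'<x$ and let $x'\uparrow x$. This gives the first inequality.

For the second, apply Corollary 2.4(c) to $\xi_k=G^{-1/2}\phi_k\varepsilon_k$ in Euclidean space, with $r=2$ and $C_2=1$. Here
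$$\sum_{k=1}^n\mathbb E[\|\xi_k\|_2^2|\mathcal F_{k-1}]\le\sigma^2d,\qquad V_n(u)=u^\top G^{1/2}\Sigma G^{1/2}u,$$
so we may take $b=\sigma\sqrt d$. □
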